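# Nearly Global Local Minimizers for Sparsity-Constrained Gaussian Graphical Models with Summable Covariance Decay

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Phan, Menickelly, Kalagnanam and Ide proved that their method for the $\ell_0$-constrained, $\ell_2$-regularized Gaussian likelihood accumulates at strict local minimizers. We strengthen this to nearly global optimality for short-range sensor data. Suppose that the sensors lie at known points of $\mathbb Z^d$, and that covariances are at most $K\sqrt\lambda\,(1+\text{distance})^{-p}$ in magnitude, where $\lambda$ is the regularization parameter and $d,p,K$ are fixed. If $p>d$, then for each fixed $\varepsilon>0$ a polynomial-time warm start makes the method converge to a strict local minimizer with at least $1-\varepsilon$ times the optimal gain over the graph with no edges. This holds for every sparsity budget, and the budget is never exceeded. If $p<d$, the same guarantee is NP-hard for some absolute $\varepsilon>0$. The case $p=d$ is left open.

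## References Cited

1. D. Phan, M. Menickelly, J. R. Kalagnanam, T. Ide, "Learning sparsity-constrained Gaussian graphical models in anomaly detection," US Patent 11,216,743 B2, 2022.
2. D. Phan, M. Menickelly, "On the solution of $\ell_0$-constrained sparse inverse covariance estimation problems," INFORMS J. Comput., 2021.
3. G. Marjanovic, A. O. Hero, "$\ell_0$ sparse inverse covariance estimation," arXiv:1408.0850.
4. J. H. Alcantara, C.-p. Lee, "Accelerated projected gradient algorithms for sparsity constrained optimization problems," arXiv:2211.02271.
5. Y. Qian, T. Tao, S. Pan, H. Qi, "GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property," arXiv:2504.11385.
6. D. Bertsimas, J. Lamperski, J. Pauphilet, "Certifiably optimal sparse inverse covariance estimation," Math. Program., 2020.
7. K. Axiotis, M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," arXiv:2006.14571.
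8. H. Lin, V. Mirrokni, D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588.
9. E. Elenberg, R. Khanna, A. Dimakis, S. Negahban, "Restricted strong convexity implies weak submodularity," Ann. Statist., 2018.
10. A. Das, D. Kempe, "Algorithms for subset selection in linear regression," STOC, 2008.
11. D. Karger, N. Srebro, "Learning Markov networks: maximum bounded tree-width graphs," SODA, 2001.
12. R. Mazumder, T. Hastie, "Exact covariance thresholding into connected components for large-scale graphical lasso," JMLR, 2012.
13. A. P. Dempster, "Covariance selection," Biometrics, 1972.
14. D. Hochbaum, W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," J. ACM, 1985.
15. P. Klein, S. Plotkin, S. Rao, "Excluded minors, network decomposition, and multicommodity flow," STOC, 1993.
16. C. Papadimitriou, M. Yannakakis, "Optimization, approximation, and complexity classes," J. Comput. Syst. Sci., 1991.
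17. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, "Proof verification and the hardness of approximation problems," J. ACM, 1998.
18. D. Brügmann, C. Komusiewicz, H. Moser, "On generating triangle-free graphs," Electron. Notes Discrete Math., 2009.

## BACKGROUND

One way to locate a fault in a sensor network is to fit sparse dependency graphs to two periods of operation and compare them. The comparison is meaningful only if both graphs fit their data well.

In [1], see also [2], a graph is fitted by regularized maximum likelihood with a bound on the number of nonzeros. The main theorem [1, Theorem 5] states that the reduced-space projected gradient algorithm, RPGA, accumulates only at strict local minimizers. It does not compare their fit with the best possible one. The related convergence results for $\ell_0$ penalties [3], projected gradient methods [4] and nonmonotone line searches [5] also concern local minimizers or stationary points.

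Three kinds of global guarantee are available.

- Mixed-integer methods certify optimality, without a polynomial time bound [6].
- Hard thresholding can match the optimal value of a sparse convex problem if the budget is multiplied by a factor of the order of the restricted condition number [7]. For least squares, this dependence is essentially necessary under a small-set expansion hypothesis [8].
- At the exact budget, greedy selection obtains a fixed fraction of the optimal gain, determined by the conditioning [9].

The closest precedent for our result is the work of Das and Kempe [10]. It includes an approximation scheme for subset selection in linear regression with a well-conditioned covariance of constant bandwidth. We know of no earlier approximation scheme for the model of [1] at the exact budget.

## BRIEF SUMMARY

Let $f$ be the objective, $f^*$ its global minimum under the sparsity constraint, and $D$ the best diagonal precision matrix. As in [11], we measure a model by its gain over independence.

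Our main result, Theorem 4, gives a warm start from which RPGA converges to a strict local minimizer $X^*$ with

$$f(X^*)-f^*\le\varepsilon\,\bigl(f(D)-f^*\bigr).\tag{1}$$

It applies when the entries of $S/\sqrt\lambda$ are bounded by $K(1+\text{distance})^{-p}$ in $\mathbb Z^d$ with $p>d$. For fixed $d,p,K$, the warm start takes time $\exp(O(\varepsilon^{-c}))$, for a constant $c$, times a fixed polynomial in the input length. The covariance may be dense, and every pair of sensors may be a candidate edge. The theorem also covers candidate graphs that exclude a fixed minor, provided the absolute row sums of $S/\sqrt\lambda$ are bounded.

Theorem 1 shows that, unless P = NP, the range of $p$ cannot be extended below $d$, and the time cannot be polynomial in $1/\varepsilon$. Thus the threshold for (1) is the classical boundary between short-range and long-range dependence. Theorem 5 gives a weaker, additive guarantee for every $p>0$ that also tolerates sampling noise.

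The main new step is Theorem 2. It approximates the gain of every graph by a sum of terms, one for each block of sensors and one for each weak edge between blocks. Weak edges cannot simply be discarded, because together they may carry most of the gain. Exact block decompositions are known for the graphical lasso [12]. The duality we use goes back to [13], and the partitions are those of [14, 15].

## DETAILED DESCRIPTION

Matrices are real and symmetric unless they are written as products or stated otherwise. We write $\langle X,Y\rangle=\operatorname{tr}(XY)$, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. An edge is an unordered pair of distinct indices. For a set $E$ of edges, $[X]_E$ retains the diagonal of $X$ and its entries on $E$, and is zero elsewhere. For $P\succ-I$, put

$$\Phi(P)=\operatorname{tr}P-\log\det(I+P).$$

This is the sum of $\varphi(x)=x-\log(1+x)$ over the eigenvalues of $P$. It is convex and nonnegative, and $\Phi(0)=0$.

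### Learning Sparse Graphical Models

Let $S\succeq0$ be an $n\times n$ covariance matrix, let $\lambda>0$ and $n\le\kappa\le n^2$, and let $\mathcal I$ be a symmetric set of off-diagonal positions. Problem (14) of [1] is

$$\min_{X\succ0}\ f(X)=\langle S,X\rangle-\log\det X+\frac\lambda2\|X\|_F^2
\quad\text{s.t.}\quad\|X\|_0\le\kappa,\quad X_{ij}=0\ \ \forall (i,j)\in\mathcal I.\tag{2}$$

Replacing $(S,X,\lambda)$ by $(S/\sqrt\lambda,\sqrt\lambda X,1)$ changes $f$ by a constant. **From now on $\lambda=1$.** Running times refer to rational input in this normalization.

Edges outside $\mathcal I$ are *allowed*, and all edge sets of (2) below consist of allowed edges. A feasible matrix has at most $r=\lfloor(\kappa-n)/2\rfloor$ edges, so we may take $\kappa=n+2r$.

Let $X^E$ be the unique minimizer of $f$ subject to $X=[X]_E\succ0$. Write $D=X^\emptyset$ and $w_i=1/D_{ii}$. Then $w_i-1/w_i=S_{ii}$, and so $w_i\le1+S_{ii}$. Define

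$$g(X)=f(D)-f(X),\qquad G(E)=g(X^E),\qquad G^*=\max_{|E|\le r}G(E).$$

Inequality (1) says that $g(X^*)\ge(1-\varepsilon)G^*$.

**Assumption 1.** The input includes distinct points $z_1,\dots,z_n\in\mathbb Z^d$ such that

$$|S_{ij}|\le K(1+\|z_i-z_j\|_\infty)^{-p}\qquad\text{for all }(i,j)\notin\mathcal I.$$

Let $A$ be $S$ with its diagonal and its entries on $\mathcal I$ set to zero. Put

$$a(E)=\sum_{\{i,j\}\in E}S_{ij}^2=\tfrac12\|[A]_E\|_F^2,\qquad
q(E)=\sum_{\{i,j\}\in E}\frac{S_{ij}^2}{1+w_iw_j},\qquad a_r=\max_{|E|\le r}a(E).$$

If $Y=[Y]_E\succ-D$, the equation for $w_i$ gives

$$g(D+Y)=-\langle A,Y\rangle-\tfrac12\|Y\|_F^2-\Phi(D^{-1/2}YD^{-1/2}).\tag{3}$$

For $V\succ-D^{-1}$, define the convex function

$$U_E(V)=\tfrac12\|[A-V]_E\|_F^2+\Phi(D^{1/2}VD^{1/2}).\tag{4}$$

**Lemma 1.** *We have $G(E)=\min_VU_E(V)$, and the minimum is attained at $V=(X^E)^{-1}-D^{-1}$. In particular, $0\le G(E)\le a(E)$.*

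**Proof 1.** Let $X=D+Y$ with $Y=[Y]_E$, and let $W=D^{-1}+V$. Expanding (3) and (4) gives

$$U_E(V)-g(X)=\bigl(\langle W,X\rangle-n-\log\det(WX)\bigr)+\tfrac12\|[A-V]_E+Y\|_F^2.$$

Both terms are nonnegative. If $W=X^{-1}$, the first vanishes and the second equals $\frac12\|[\nabla f(X)]_E\|_F^2$, which is zero at $X=X^E$. For the last assertion, take $Y=0$ and $V=0$. ∎

Strict local minimality alone guarantees no fraction of $G^*$. Take $n=4$, $r=1$, $\mathcal I=\emptyset$ and $S_{ii}=1$. Let $S_{12}=1/2$ and $S_{34}=\tau>0$, with all other edges zero. The fit on the edge $\{3,4\}$ uses the whole budget, so it is a strict local minimizer. Its gain is at most $\tau^2$, while $G^*$ stays bounded away from zero as $\tau\to0$.

We will use three explicit matrices. They vanish on the diagonal and outside $E$, and for $\{i,j\}\in E$ they are given by

$$Y^E_{ij}=\frac{-S_{ij}}{1+w_iw_j},\qquad V^E_{ij}=\frac{w_iw_jS_{ij}}{1+w_iw_j},\qquad Q^E_{ij}=\frac{\sqrt{w_iw_j}\,S_{ij}}{1+w_iw_j}.$$

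Entrywise calculation gives $|Q^E_{ij}|\le|S_{ij}|/2$ and

$$-D^{-1/2}Y^ED^{-1/2}=Q^E=D^{1/2}V^ED^{1/2},\tag{5}$$

$$-\langle A,Y^E\rangle-\tfrac12\|Y^E\|_F^2-\tfrac12\|Q^E\|_F^2
=q(E)=\tfrac12\|[A-V^E]_E\|_F^2+\tfrac12\|Q^E\|_F^2.\tag{6}$$

**Lemma 2.**

*(a) Suppose that $\sum_{j:(i,j)\notin\mathcal I}|S_{ij}|\le s$ for every $i$, and put $\beta=3(1+s)^2$. Then $a(E)\le\beta G(E)$ for every $E$. Hence $a_r\le\beta G^*$.*

*(b) If $Q=Q^E$ satisfies $\|Q\|_2\le1/2$, then*

$$\bigl|G(E)-q(E)+\tfrac13\operatorname{tr}Q^3\bigr|\le\tfrac12\operatorname{tr}Q^4.$$

**Proof 2.** For (a), take $Y=-[A]_E/\beta$. Then $\|D^{-1/2}YD^{-1/2}\|_2\le s(1+s)/\beta\le1/3$. Since $\varphi(x)\le x^2$ for $|x|\le1/2$, equation (3) gives

$$G(E)\ge\Bigl(\frac1\beta-\frac1{2\beta^2}-\frac{(1+s)^2}{\beta^2}\Bigr)\|[A]_E\|_F^2\ge\frac{a(E)}\beta.$$

For (b), insert $Y^E$ in (3) and $V^E$ in (4). By Lemma 1, (5) and (6),

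$$q(E)+\tfrac12\|Q\|_F^2-\Phi(-Q)\le G(E)\le q(E)-\tfrac12\|Q\|_F^2+\Phi(Q).$$

Now use $|\varphi(x)-x^2/2+x^3/3|\le x^4/2$, valid for $|x|\le1/2$, on both sides. ∎

### Optimization Algorithm for $\ell_0$ Sparse Models

We first establish what no efficient algorithm can do. By Lemma 2(b), triangles of positive covariances reduce the gain. This effect persists when each vertex is replaced by many copies with proportionally smaller covariances.

**Theorem 1.** *Fix $d\ge1$ and $p\ge0$. Consider instances of (2) with $\mathcal I=\emptyset$ and $I\preceq S\preceq2I$ that satisfy Assumption 1 with $K=2$.*

*(a) If $p<d$, it is NP-hard to find a feasible $X$ with $g(X)\ge(1-\varepsilon_0)G^*$. Here $\varepsilon_0>0$ is an absolute constant.*

*(b) For every $p$, unless P = NP, no algorithm finds a feasible $X$ with $g(X)\ge(1-\varepsilon)G^*$ in time polynomial in the input length and $1/\varepsilon$.*

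**Proof 3.** We use the following consequence of [16, 17]. There are constants $\Delta_0\ge2$ and $\gamma_0>0$ such that, given a graph $\Gamma$ of maximum degree at most $\Delta_0$ and an integer $0\le k_0\le|V(\Gamma)|$, it is NP-hard to distinguish

$$\operatorname{vc}(\Gamma)\le k_0\qquad\text{from}\qquad\operatorname{vc}(\Gamma)\ge k_0+\gamma_0|V(\Gamma)|.$$

Here $\operatorname{vc}$ is the vertex cover number. Subdividing an edge twice raises it by exactly one. After doing so to every edge and reducing $\gamma_0$, we may assume that $\Gamma$ has no triangle.

*A gap for triangle-free subgraphs.* This step is a standard type of reduction; compare [18]. Form a graph $J$ with vertices $v,v'$ for each $v\in V(\Gamma)$ and a vertex $e$ for each $e\in E(\Gamma)$. Its edges are all pairs $vv'$ and, for each $e=uv$, the pairs $uv,ue,ve,u'e,v'e$. It has maximum degree at most $\Delta=2\Delta_0+1$, and it has $m\le(1+3\Delta_0)|V(\Gamma)|$ edges.

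The triangles of $J$ are $u'ue$, $uve$ and $vv'e$, for $e=uv$. Each of the edges $uv,u'e,v'e$ lies in only one triangle, so a smallest edge set meeting all triangles can be chosen without them. Such a set must meet the three pairs

$$\{uu',ue\},\qquad\{ue,ve\},\qquad\{ve,vv'\}.$$

These are exactly the vertex cover constraints for $\Gamma$ with every edge subdivided twice. Hence the largest number of edges in a triangle-free subgraph of $J$ is

$$\operatorname{ex}(J)=m-|E(\Gamma)|-\operatorname{vc}(\Gamma).$$

Put $k=m-|E(\Gamma)|-k_0$. For an absolute rational $\gamma\in(0,1]$, it is NP-hard to distinguish

$$\operatorname{ex}(J)\ge k\qquad\text{from}\qquad\operatorname{ex}(J)\le k-\gamma m.\tag{7}$$

*The instance.* Let $N=|V(J)|$. Take an integer $t\ge1$ and a rational $0<\theta\le\gamma/(2\Delta^2)$. Obtain $J_t$ by replacing each vertex of $J$ by $t$ copies and each edge by a complete bipartite graph. Set

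$$n=Nt,\qquad r=kt^2,\qquad S=\frac32I+\frac{5\theta}{2t}\operatorname{Adj}(J_t).$$

The second summand has spectral norm at most $5\Delta\theta/2\le1/2$, so $I\preceq S\preceq2I$. Also $w_i=2$ for every $i$.

Let $E$ be any set of at most $r$ edges. Suppose that $E\cap E(J_t)$ has $xt^2$ edges and $yt^3$ triangles, so that $x\le k\le m$. The matrix $Q^E$ is $\theta/t$ times the adjacency matrix of this intersection. Therefore

$$\|Q^E\|_2\le\Delta\theta,\qquad\|Q^E\|_F^2=2\theta^2x,\qquad\operatorname{tr}(Q^E)^3=6\theta^3y,\qquad q(E)=\tfrac54\theta^2x.$$

Lemma 2(b) gives

$$\bigl|G(E)-\tfrac54\theta^2x+2\theta^3y\bigr|\le\Delta^2\theta^4m\le\tfrac12\gamma\theta^3m.\tag{8}$$

Choose one copy of each vertex of $J$, uniformly and independently. On these copies, $E\cap E(J_t)$ induces a subgraph of $J$ with $x$ edges and $y$ triangles in expectation. Deleting one edge from each triangle shows that

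$$x-y\le\operatorname{ex}(J).\tag{9}$$

Suppose now that $\operatorname{ex}(J)\ge k$. Taking all copies of $k$ edges that form no triangle, we get $G^*\ge\frac54\theta^2k-\frac12\gamma\theta^3m$ from (8). Put $\varepsilon=\gamma\theta/2$. Let $X$ be feasible with $g(X)\ge(1-\varepsilon)G^*$, and let $E$ be its edge set. Since $G(E)\ge g(X)$, a second use of (8) gives

$$\tfrac54\theta^2(k-x)+2\theta^3y\le\tfrac{13}8\gamma\theta^3m.$$

As $k\ge x$ and $2\theta\le5/4$, it follows that $x-y>k-\gamma m$. By (9), this cannot happen in the second case of (7). Counting edges and triangles of $X$ therefore decides (7).

*The locations.* For (a), take $\theta=\gamma/(2\Delta^2)$, so that $\varepsilon$ is an absolute constant. Take $t=(2^dN)^{\lceil p/(d-p)\rceil}$, which is polynomial in $N$. Place the sensors at distinct points of $\{1,\dots,\lceil n^{1/d}\rceil\}^d$. Then $1+\|z_i-z_j\|_\infty\le2n^{1/d}$, and our choice of $t$ gives $t\ge(2n^{1/d})^p$. Every off-diagonal entry of $S$ lies in $[0,1/t]$, so Assumption 1 holds.

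For (b), take $t=1$, $z_i=(i,0,\dots,0)$ and $\theta=\min\{\gamma/(2\Delta^2),N^{-\lceil p\rceil}/3\}$. Assumption 1 holds, and $1/\varepsilon$ is polynomial in $N$. ∎

### Approximate Separability Conditions

Let $\pi$ be a partition of the indices into blocks. The next lemma bounds the interaction between a block diagonal matrix and a perturbation between blocks. Only the spectral norm of the perturbation must be small. Its Frobenius norm and the block sizes are unrestricted.

**Lemma 3.** *Let $0<\eta\le1$. Suppose that $P$ is block diagonal with $I+P\succeq\eta I$. Suppose that $Q$ vanishes on the diagonal blocks and $\|Q\|_2\le\eta^4/4$. Then $I+P+Q\succ0$, and*

$$\Phi(P+Q)\le(1+\eta)\bigl(\Phi(P)+\tfrac12\|Q\|_F^2\bigr).$$

**Proof 4.** Put $\delta=\eta^4/4$, $R=(I+P)^{-1}$ and $M=R^{1/2}QR^{1/2}$. Then

$$\|M\|_2\le\delta/\eta\le1/4,\qquad\|M\|_F\le\|Q\|_F/\eta.$$

Hence $I+P+Q=R^{-1/2}(I+M)R^{-1/2}\succ0$. Since $R$ is block diagonal, $\operatorname{tr}M=\operatorname{tr}Q=0$. Using $\varphi(x)\le x^2/2+|x|^3$ for $|x|\le1/2$, we obtain

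$$\Phi(P+Q)-\Phi(P)=\Phi(M)\le\tfrac12\|M\|_F^2+\delta\eta^{-3}\|Q\|_F^2.\tag{10}$$

We have $\varphi(x)\ge x^2/(2(1+x))$ for $x\ge0$, and $\varphi(x)\ge x^2/2$ for $-1<x\le0$. Applying these to the eigenvalues of $P$ gives $\|R-I\|_F^2\le2\eta^{-2}\Phi(P)$. Consequently,

$$\begin{aligned}
\tfrac12\bigl(\|M\|_F^2-\|Q\|_F^2\bigr)
&=\tfrac12\operatorname{tr}\bigl((RQ-Q)(RQ+Q)\bigr)\\
&\le\delta\eta^{-1}\|R-I\|_F\|Q\|_F\\
&\le\delta\eta^{-2}\bigl(\Phi(P)+\tfrac12\|Q\|_F^2\bigr).
\end{aligned}$$

Substitute this in (10), and note that $\delta\eta^{-2}+2\delta\eta^{-3}\le\eta$. ∎

Call an edge set $\mathcal W$ *$\eta$-weak* if the matrix with entries $|S_{ij}|$ on $\mathcal W$, and zeros elsewhere, has spectral norm at most $\eta^4/2$. Given $\pi$ and $\mathcal W$, split an edge set $E$ into three parts:

- $E_{\rm in}$ consists of the edges inside blocks;
- $E_{\rm w}$ consists of the other edges that belong to $\mathcal W$;
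- $E_{\rm cut}$ consists of the rest.

Write $E[B]$ for the edges of $E$ inside a block $B$, and define

$$H_\pi(E)=\sum_{B\in\pi}G(E[B])+q(E_{\rm w}).\tag{11}$$

**Theorem 2.** *Let $0<\eta\le1$, and let $\mathcal W$ be $\eta$-weak. For every partition $\pi$ and every edge set $E$,*

$$H_\pi(E)-\eta\,a(E)\le G(E)\le H_\pi(E)+2\eta\,a(E)+a(E_{\rm cut}).\tag{12}$$

**Proof 5.** The objective separates over block diagonal matrices, so the sum in (11) equals $G(E_{\rm in})$. Put

$$Y_0=X^{E_{\rm in}}-D,\qquad V_0=(X^{E_{\rm in}})^{-1}-D^{-1},\qquad Q=Q^{E_{\rm w}}.$$

The first two matrices are block diagonal. The third vanishes on the diagonal blocks. Since $|Q_{ij}|\le|S_{ij}|/2$ and $E_{\rm w}\subseteq\mathcal W$, it satisfies $\|Q\|_2\le\eta^4/4$.

*Upper bound.* Take $V=(1-\eta)V_0+V^{E_{\rm w}}$. The matrix $P=(1-\eta)D^{1/2}V_0D^{1/2}$ satisfies $I+P\succeq\eta I$, so Lemma 3 applies to $D^{1/2}VD^{1/2}=P+Q$. The squared norm in (4) splits over the diagonal blocks, $E_{\rm w}$ and $E_{\rm cut}$, and $V$ vanishes on $E_{\rm cut}$. Lemma 1 and (6) therefore give

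$$G(E)\le U_E(V)\le(1+\eta)\Bigl(U_{E_{\rm in}}\bigl((1-\eta)V_0\bigr)+q(E_{\rm w})\Bigr)+a(E_{\rm cut}).$$

By convexity and Lemma 1,

$$U_{E_{\rm in}}\bigl((1-\eta)V_0\bigr)\le(1-\eta)G(E_{\rm in})+\eta\,a(E_{\rm in}).$$

Since $G\ge0$ and $q\le a$, the upper bound follows.

*Lower bound.* Take $Y=(1-\eta)Y_0+Y^{E_{\rm w}}$, and put $P_0=D^{-1/2}Y_0D^{-1/2}$. Apply Lemma 3 to $(1-\eta)P_0$ and $-Q$. It shows that $D+Y\succ0$ and, with (3) and (6), that

$$G(E)\ge g(D+Y)\ge g\bigl(D+(1-\eta)Y_0\bigr)+q(E_{\rm w})-\eta\Bigl(\Phi\bigl((1-\eta)P_0\bigr)+\tfrac12\|Q\|_F^2\Bigr).$$

By concavity of $g$, the first term is at least $(1-\eta)G(E_{\rm in})$. By (6), $\frac12\|Q\|_F^2\le a(E_{\rm w})$. Finally, (3) gives

$$\Phi\bigl((1-\eta)P_0\bigr)\le\Phi(P_0)=-\langle A,Y_0\rangle-\tfrac12\|Y_0\|_F^2-G(E_{\rm in})\le a(E_{\rm in})-G(E_{\rm in}).$$

These three estimates prove the lower bound. ∎

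### Algorithm Description

The terms of $H_\pi$ are coupled only through the edge budget, so maximizing it is a knapsack problem. The algorithm solves this problem for several partitions and passes the best result to RPGA.

---

**Algorithm 1: Projected Gradient Method with a Block Warm Start**

Choose $\eta\in(0,1]$, an $\eta$-weak set $\mathcal W$, and a list $\Pi$ of partitions whose blocks have at most $b$ elements.

1. **Block fits.** For each block of each $\pi\in\Pi$, and each edge set $F$ inside that block, compute $G(F)$ to within $\eta\,a(F)$. For each $e\in\mathcal W$, compute $q(\{e\})$ to within $\eta\,a(\{e\})$. Let $\widetilde H_\pi$ be (11) with these computed values.
2. **Budget allocation.** Maximize $\widetilde H_\pi(E)$ over $\pi\in\Pi$ and $|E|\le r$. Let $(\hat\pi,\hat E)$ be a maximizer.
3. **Refit.** Compute $X^0=[X^0]_{\hat E}\succ0$ with $g(X^0)\ge G(\hat E)-\eta\,a(\hat E)$.
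4. **Descent.** Run RPGA [1, Algorithm 1] from $X^0$, with any admissible parameters.

---

**Remark 1.** Steps 1–3 take time $|\Pi|\,2^{b^2}$ times a polynomial in the input length and $\log(1/\eta)$.

For Steps 1 and 3, note that $a(F)=0$ implies $G(F)=0$ and $X^F=D$. Otherwise the required accuracy has polynomial bit length. By (3), $\|X^F-D\|_F\le2\|A\|_F$, and the diagonal entries of $(X^F)^{-1}$ are $S_{ii}+X^F_{ii}$. Thus $X^F$ has upper and positive lower eigenvalue bounds of polynomial bit length. The ellipsoid method therefore performs each convex fit in polynomial time.

For Step 2, form one group of options for each block, consisting of its edge sets. Form another for each edge of $\mathcal W$ between blocks, with the options of taking or omitting it. There are at most $n^2$ groups, each with at most $2^{b^2}$ options. Dynamic programming over the groups and the number of edges used, which is at most $n^2$, finds the maximum.

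### Convergence Analysis

We use the following facts from [1, Lemmas 2 and 3, Theorem 5]. From any feasible starting point, RPGA produces feasible iterates $X^k$ with $\|X^{k+1}-X^k\|_F\to0$, and each accumulation point is a strict local minimizer of (2). Its line search never accepts a value above the maximum of the recent values, so $f(X^k)\le f(X^0)$ for all $k$.

Fix an optimal edge set $E^*$. The first bound needs no decay assumption.

**Theorem 3.** *The iterates of Algorithm 1 converge to a strict local minimizer $X^*$ of (2). The limit and every iterate satisfy*

$$g(X)\ge G^*-6\eta\,a_r-\min_{\pi\in\Pi}a\bigl(E^*_{\rm cut}(\pi)\bigr).\tag{13}$$

**Proof 6.** For $|E|\le r$, Step 1 gives $|\widetilde H_\pi(E)-H_\pi(E)|\le\eta a_r$. By Theorem 2, for every $\pi\in\Pi$,

$$\begin{aligned}
g(X^0)&\ge G(\hat E)-\eta a_r
\ge\widetilde H_{\hat\pi}(\hat E)-3\eta a_r
\ge\widetilde H_\pi(E^*)-3\eta a_r\\
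&\ge H_\pi(E^*)-4\eta a_r
\ge G^*-6\eta a_r-a\bigl(E^*_{\rm cut}(\pi)\bigr).
\end{aligned}$$

Since $f(X^k)\le f(X^0)$, the bound holds for all iterates, and they lie in a compact subset of the positive definite cone.

A local minimizer with edge set $E$ equals $X^E$, by convexity. There are therefore only finitely many accumulation points. A bounded sequence with finitely many accumulation points and steps tending to zero converges. By continuity, (13) holds at the limit. ∎

We now prove the main result.

**Theorem 4.** *Suppose that one of the following holds.*

*(i) Assumption 1 holds with $p>d$.*

*(ii) The graph of allowed edges has no $K_h$ minor, and $\sum_{j:(i,j)\notin\mathcal I}|S_{ij}|\le s$ for every $i$.*

*Then, for every budget $\kappa$ and every $\varepsilon\in(0,1)$, the parameters of Algorithm 1 can be chosen so that it converges to a strict local minimizer $X^*$ of (2) with*

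$$f(X^*)-f^*\le\varepsilon\,\bigl(f(D)-f^*\bigr).$$

*Every iterate satisfies the same inequality. Choosing the parameters and computing $X^0$ take time $C$ times a fixed polynomial in the input length. In case (i), $C\le\exp(c\,\varepsilon^{-c})$ with $c=c(d,p,K)$. In case (ii), $C$ depends only on $\varepsilon,h,s$.*

**Proof 7.** In both cases we will have a row sum bound $s$ as in Lemma 2(a). Put $\beta=3(1+s)^2$ and $\eta=\varepsilon/(7\beta)$. It suffices to construct an $\eta$-weak set $\mathcal W$ and a list $\Pi$ such that

$$\text{each allowed edge outside }\mathcal W\text{ is separated by at most }\eta|\Pi|\text{ of the partitions.}\tag{14}$$

Indeed, the average of $a(E^*_{\rm cut}(\pi))$ over $\Pi$ is then at most $\eta a_r$. Theorem 3 and Lemma 2(a) give

$$g(X)\ge G^*-7\eta a_r\ge(1-\varepsilon)G^*$$

for every iterate and for the limit.

*Case 1: condition (i).* At most $d2^d(j+1)^{d-1}$ lattice points lie at distance exactly $j\ge1$ from a given point. Put $c_0=Kd2^d/(p-d)$. For every integer $\ell\ge0$, comparison with an integral gives

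$$\sum_{j:\ \|z_i-z_j\|_\infty>\ell}|A_{ij}|\le c_0(\ell+1)^{d-p}.\tag{15}$$

We may thus take $s=K+c_0$. Set

$$\ell=\bigl\lceil(2c_0/\eta^4)^{1/(p-d)}\bigr\rceil,\qquad u=\lceil d\ell/\eta\rceil.$$

Let $\mathcal W$ consist of the allowed edges longer than $\ell$. The spectral norm of a symmetric matrix is at most its largest absolute row sum. By (15), $\mathcal W$ is therefore $\eta$-weak.

For the partitions we use the shifting technique of [14]. For $t=0,\dots,u-1$, group the sensors by the value of

$$\bigl\lfloor(z_i+t(1,\dots,1))/u\bigr\rfloor\in\mathbb Z^d.$$

In each coordinate, a pair at distance at most $\ell$ is separated by at most $\ell$ shifts. It is thus separated by at most $d\ell\le\eta u$ partitions, which proves (14).

Here $|\Pi|=u$ and $b=u^d$. For fixed $d,p,K$, both are polynomial in $1/\varepsilon$. Remark 1 gives the time bound.

*Case 2: condition (ii).* Graphs with no $K_h$ minor have average degree bounded in terms of $h$. Repeatedly removing a vertex of minimum degree therefore orients the allowed graph with outdegrees at most a constant $c_h$.

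Choose $\tau>0$, depending only on $\eta,h,s$, with $2\sqrt{c_h\tau s}\le\eta^4/2$. Let $\mathcal W$ consist of the allowed edges with $|S_{ij}|\le\tau$. The orientation writes their matrix of absolute values as $T+T^{\mathsf T}$, where the nonsymmetric matrix $T$ has row sums at most $c_h\tau$ and column sums at most $s$. Hence $\|T\|_2\le\sqrt{c_h\tau s}$, and $\mathcal W$ is $\eta$-weak.

The remaining allowed edges form a graph $\Gamma$ of maximum degree at most $s/\tau$. A *chop* with period $u$ and offset $t$ runs breadth-first search from the first vertex of each current component. It then deletes the edges between levels $j$ and $j+1$ whenever $j\equiv t\pmod u$. The theorem of Klein, Plotkin and Rao [15] states that, in a graph with no $K_h$ minor, $h$ successive chops leave components whose vertices are pairwise within distance $c'_hu$ in the original graph. The constant $c'_h$ depends only on $h$.

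Take $u=\lceil h/\eta\rceil$. Let $\Pi$ list the component partitions of $\Gamma$ for all $u^h$ sequences of offsets. Given the earlier offsets, a chop deletes a specified edge for at most one of its $u$ offsets. This proves (14). Each block has at most $(1+s/\tau)^{c'_hu}$ vertices, and Remark 1 again applies. ∎

An empirical covariance usually obeys a decay bound only up to sampling error. The last result allows for this, and for slower decay, at the price of an additive guarantee.

**Theorem 5.** *Fix $d$, $K$ and $p>0$. Suppose that distinct locations $z_i\in\mathbb Z^d$ are given and that, for some $\nu\ge0$, every allowed edge satisfies*

$$|S_{ij}|\le K(1+\|z_i-z_j\|_\infty)^{-p}+\nu.$$

*Put $\rho=\min(r,n)$ if $p>d/2$, and $\rho=r$ otherwise. For every $\varepsilon\in(0,1)$, a warm start with the time bound of Theorem 4(i) makes Algorithm 1 converge to a strict local minimizer with*

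$$f(X^*)-f^*\le\varepsilon\rho+3\nu^2r.$$

**Proof 8.** We have $S_{ij}^2\le\omega_{ij}+2\nu^2$, where $\omega_{ij}=2K^2(1+\|z_i-z_j\|_\infty)^{-2p}$.

There are $c_1,\alpha>0$, depending only on $d,p,K$, with the following property. For every integer $\ell\ge0$, the sum of $\omega_{ij}$ over at most $r$ edges longer than $\ell$ is at most $c_1(\ell+1)^{-\alpha}\rho$. The bound with $r$ holds term by term. The bound with $n$ follows as in (15), with exponent $2p>d$. In particular, $a_r\le c_1\rho+2\nu^2r$.

Take $\mathcal W=\emptyset$ and $\eta=\min\{1/14,\varepsilon/(14c_1)\}$. Let $\ell$ be the least positive integer with $c_1(\ell+1)^{-\alpha}\le\varepsilon/2$. Use the shifted partitions of Proof 7 with $u=\lceil d\ell/\eta\rceil$.

Edges of length at most $\ell$ contribute at most $\eta a_r$ to the average of $a(E^*_{\rm cut}(\pi))$. Longer edges contribute at most $\varepsilon\rho/2+2\nu^2r$. Theorem 3 gives

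$$f(X^*)-f^*\le7\eta a_r+\tfrac12\varepsilon\rho+2\nu^2r\le\varepsilon\rho+3\nu^2r.$$

Since $u$ is polynomial in $1/\varepsilon$, Remark 1 gives the time bound. ∎

**Remark 2.** The time bounds cover the warm start, which already meets the objective guarantee. We do not bound the number of later RPGA iterations. The constants depend on the size of $S/\sqrt\lambda$, so they are not uniform as $\lambda\to0$. Assuming P ≠ NP, Theorems 1 and 4 decide whether an approximation scheme exists under Assumption 1 for every $K\ge2$ and every $p\ge0$ other than $p=d$.
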